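\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NSI}{\textsc{NC-Impute}}
\newcommand{\SI}{\textsc{Soft-Impute}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\mathrm{diag}}
\DeclareMathOperator*{\mini}{minimize}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}

\begin{document}

\title{Matrix Completion with Flat-Tailed Penalties:\\ Infinite Risk and Sharp Shrinkage Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the shrinkage of large singular values can be reduced in penalized matrix completion with Gaussian noise. Consider the MC+, SCAD or rank penalty with any fixed tuning, any true matrix and any connected observation pattern. We show that the penalized least squares estimate of every missing entry exceeds $t$ in absolute value with probability at least $c/t$, so its risk is infinite. A similar failure holds for the \NSI\ algorithm (MC+ with $\gamma>1$, no proximal term, started at zero or at the nuclear norm solution) on incomplete patterns in which any two rows, and any two columns, overlap. Its mean squared error tends to infinity along the iterations and, unless the missing entries form a rectangle, its iterates diverge with positive probability. We then locate the boundary for concave penalties whose derivative has order $t^{-\rho}$. If $\rho\le 1$, all stationary points have all moments, on every pattern. If $\rho>1$, the minimizer has infinite risk on almost all large patterns sampled at a fixed rate. On staircase patterns with $q$ steps, the critical exponent for minimizers is exactly $1+2/q$. The events behind the lower bounds can be very rare, so high-probability error bounds are not contradicted.
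\end{abstract}

\section{Introduction}\label{sec1}

In noisy matrix completion one observes $Y_{ij}=M_{ij}+\varepsilon_{ij}$ for $(i,j)$ in a set $\Omega\subset\{1,\ldots,m\}\times\{1,\ldots,n\}$, and estimates the matrix $M$. Throughout, $M$ and $\Omega$ are fixed, $m,n\ge2$, and the errors are independent centered Gaussians with a common positive variance. \citet{MSW} study the estimators defined by
\begin{equation}\label{prob}
\mini_X\;\; f(X):=\underbrace{\tfrac12\|\PO(X-Y)\|_F^2}_{:=\Ls(X)}+\sum_i P(\sigma_i(X)),
\end{equation}
where $\PO$ sets the unobserved entries to zero and $P$ is a concave penalty. The derivative $P'(\sigma)$ is the shrinkage applied to a fitted singular value $\sigma$. It is constant for the nuclear norm and has order $1/\sigma$ for the log-penalty. It vanishes for large $\sigma$ for the MC+ \citep{Zhang}, SCAD \citep{FanLi} and rank penalties, which we call \emph{flat-tailed}.

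\citet{MSW} propose the algorithm \NSI\ for Problem~\eqref{prob}, and find that MC+ improves the average test error of the nuclear norm in simulations. They leave two matters open. Their Section~5 asks for estimation error bounds, in particular for stationary points. Their Proposition~11 gives a limit point of the iterates only under a rank condition on the limiting singular vectors, since a bounded penalty does not confine the iterates. We show that flat-tailed penalties admit no error bound in expectation and that the condition cannot be dropped. We also determine how much shrinkage is needed to restore a finite risk.

The simplest case shows the mechanism. Take a $2\times2$ matrix with entry $(2,2)$ missing, and the penalty $\lambda\,\mathrm{rank}(X)$. Almost surely, the estimate of the missing entry is
\begin{equation}\label{ratio}
\frac{Y_{12}Y_{21}}{Y_{11}}\;\mathbf{1}\big(\|\PO(Y)\|_F^2>2\lambda\big).
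\end{equation}
Its tail has exact order $1/t$. Here, however, three observations determine three parameters. One might expect the pole to disappear when the fit is heavily overdetermined, or to be avoided by an algorithm that starts from the nuclear norm solution. Neither is the case.

It is known that rank constrained completion can be ill-posed. \citet{GG} give a $2\times2$ instance whose infimum is not attained. \citet{TTV}, the closest work to ours, construct ill-posed instances and observe numerically that several algorithms diverge on them. Those examples use specially chosen data and patterns. Our divergence result holds for an open set of data on a typical pattern, and for these data the optimization problem has a unique solution. Failure of existence on a set of positive volume is known for tensors \citep{dSL}. The absence of moments has a classical parallel in the limited information maximum likelihood estimator \citep{MS}. On the positive side, \citet{GuiGu} prove high-probability error bounds for nonconvex spectral penalties, and \citet{ABS} prove convergence of \emph{bounded} proximal gradient sequences for semialgebraic objectives; see also \citet{Wen}. We are not aware of earlier results on the moments of the estimator~\eqref{prob} for flat-tailed penalties, or on the thresholds below.

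\subsection{Contributions and Outline}

\begin{itemize}
\item For flat-tailed penalties and every connected pattern, the estimate of every missing entry has a tail of order at least $1/t$ (Corollary~\ref{cor-flat}). By~\eqref{ratio}, no heavier tail can be asserted in this generality.
\item We analyze \NSI\ with the MC+ penalty, $\gamma>1$ and no proximal term, started at zero or at the nuclear norm solution. On incomplete patterns with pairwise overlap its risk tends to infinity. It diverges with positive probability unless the missing entries form a rectangle (Proposition~\ref{prop-alg}).
\item We prove a bound on all stationary points, valid for all penalties (Proposition~\ref{prop-stat}). It implies that shrinkage of order $1/\sigma$ gives finite moments on every pattern. Shrinkage of order $\sigma^{-\rho}$ does not, for any $\rho>1$. The log-penalty thus lies on the boundary.
\item On staircase patterns with $q$ steps, the critical exponent for minimizers is $1+2/q$, and we settle the critical case (Corollary~\ref{cor-main}).
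\end{itemize}

Section~\ref{sec2} treats minimizers, Section~\ref{sec3} the algorithm and Section~\ref{sec4} the matching upper bounds. Section~\ref{sec5} concludes. Three technical proofs are placed in Section~\ref{app}.

\paragraph{Notation:} A \emph{penalty} is a concave nondecreasing function $P$ on $[0,\infty)$, differentiable on $(0,\infty)$, with $P(0)=0$ and $P(1)>0$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. We write $X'$ for the transpose, $\|X\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. We identify $Y$ with $\PO(Y)\in\R^\Omega$, and $\Omega$ with a bipartite graph on the rows and columns. A vector or matrix is \emph{positive} if all its entries are. Positive constants $c,C$ may depend on $\Omega$, $P$, $M$ and the noise level.

\section{Heavy Tails of Penalized Estimators}\label{sec2}

\subsection{Rank-One Matrices Near Infinity}

Rank-one completion is governed by the graph $\Omega$; see for example \citet{KTT}. The following structure describes how a rank-one matrix can escape to infinity while its observed entries converge.

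\begin{mydef}
A \emph{chain of length $q\ge1$} consists of partitions $A_0,\ldots,A_q$ of the rows and $B_0,\ldots,B_q$ of the columns into nonempty sets such that:
\begin{itemize}
\item[(i)] each $A_l\cup B_l$ induces a connected subgraph;
\item[(ii)] no entry of $A_l\times B_{l'}$ is observed when $l<l'$;
\item[(iii)] some entry of $A_l\times B_{l-1}$ is observed, for each $l=1,\ldots,q$.
\end{itemize}
The observed entries of the blocks $A_l\times B_l$ are called \emph{inner}.
\end{mydef}

\begin{lemma}\label{lem-chain}
If $\Omega$ is connected and $(i,j)\notin\Omega$, there is a chain of length one with $i\in A_0$ and $j\in B_1$.
\end{lemma}
\begin{proof}
Delete row $i$ and its neighbors from the graph, and let $A_1\cup B_1$ be the component of column $j$ in what remains. It contains the neighbors of $j$, so $A_1\ne\emptyset$. Let $A_0\cup B_0$ consist of all other vertices. Each remaining component has an edge leaving it, and every such edge joins one of its rows to a neighbor of $i$. This gives (i)--(iii).
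\end{proof}

Fix a chain, positive vectors $u^\circ\in\R^m$ and $v^\circ\in\R^n$, and one root row in each $A_l$. Let $\theta=(u,v,s)$, where $u,v$ are positive, $u$ agrees with $u^\circ$ at the roots, and $s\in\R^q$. If no $s_l$ vanishes, define a rank-one matrix by
\begin{equation}\label{chart}
X(\theta)_{ij}=u_iv_j\,\frac{s_1\cdots s_l}{s_1\cdots s_{l'}},\qquad i\in A_l,\ j\in B_{l'}.
\end{equation}
By (ii), $\Psi(\theta):=\PO(X(\theta))$ is a polynomial map, defined for all $s$. Put $\theta^\circ=(u^\circ,v^\circ,0)$ and $Y^\circ=\Psi(\theta^\circ)$.

\begin{lemma}\label{lem-chart}
{\bf (a)} There is a smooth map $\Theta$, defined on data with positive inner entries, with $\Theta(\Psi(\theta))=\theta$. Every rank-one matrix $X$ with positive inner entries equals $X(\theta)$ for $\theta=\Theta(\PO(X))$.

{\bf (b)} There is a ball $\mathcal N$ around $\theta^\circ$ on which $\theta\mapsto\frac12|\Psi(\theta)-Y|^2$ is strongly convex, uniformly for $Y$ near $Y^\circ$. It has a critical point $\theta^*(Y)=(u^*,v^*,s^*)\in\mathcal N$. The map $\theta^*$ is smooth, with surjective derivative at $Y^\circ$.
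\end{lemma}
\begin{proof}
The inner entries along spanning trees determine $u$ and $v$. One observed entry of $A_l\times B_{l-1}$ then determines $s_l$. This defines $\Theta$. If a rank-one matrix has positive inner entries, its two factors have one common sign on each $A_l\cup B_l$. There they have the form $(c_lu,v/c_l)$ with $c_l\neq0$, which gives~\eqref{chart} with $s_l=c_l/c_{l-1}$.

By (a), $D\Psi$ is injective, so the Hessian $D\Psi'D\Psi$ at $(\theta^\circ,Y^\circ)$ is positive definite. Part (b) follows from the implicit function theorem and the identity $\theta^*(\Psi(\theta))=\theta$ near $\theta^\circ$.
\end{proof}

\subsection{The Lower Bound}

We first show that minimizers have rank one when the data are large and nearly of rank one.

\begin{lemma}\label{lem-rank}
Let $P$ be bounded. There are $L_0,\epsilon_0>0$ such that, if $\max_\Omega|Y_{ij}|\ge L_0$ and $f(X)\le P(\infty)+\epsilon_0$, then $\Ls(X)\le1$. If in addition $X$ has rank at least two, its best rank-one approximation has a strictly smaller value of $f$.
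\end{lemma}
\begin{proof}
Since $\Ls(X)\le P(\infty)+\epsilon_0$, we have $\sigma_1(X)\ge L_0-\sqrt{2P(\infty)+2\epsilon_0}$. Hence
\[
\Ls(X)+\sum_{i\ge2}P(\sigma_i)\le P(\infty)-P(\sigma_1)+\epsilon_0
\]
can be made as small as we wish. Concavity gives $P(t)\ge P(1)\min\{t,1\}$, so $\tau=\sum_{i\ge2}\sigma_i$ is small too. Truncation to rank one lowers the penalty by at least $P(1)\tau$. It raises $\Ls$ by at most $\tau\sqrt{2\Ls(X)}+\tau^2/2$, which is smaller when $\tau>0$.
\end{proof}

\begin{proposition}\label{prop-tail}
Suppose that $\Omega$ has a chain of length $q$, and that $P$ is bounded with $P(\infty)-P(t)=O(t^{-2/q})$. Let $(i,j)\in A_0\times B_q$. There is $c>0$ such that, for all $t\ge1$,
\begin{equation}\label{tail}
\Prob\big(\text{Problem~\eqref{prob} has a minimizer, and every minimizer has }|X_{ij}|>t\big)\ge \frac ct .
\end{equation}
\end{proposition}
\begin{proof}
Let all coordinates of $u^\circ,v^\circ$ equal one, and let $L$ be a large constant. Consider data $Y$ in a small fixed neighborhood of $LY^\circ$, write $\theta^*=\theta^*(Y/L)$, and suppose that
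\begin{equation}\label{event}
s^*\in[\epsilon,2\epsilon]^q .
\end{equation}
By Lemma~\ref{lem-chart}(b), these data have Lebesgue measure at least $c\epsilon^q$ for small $\epsilon$. The Gaussian density is bounded below on the neighborhood, so their probability is also at least $c\epsilon^q$.

Let $X^*=LX(\theta^*)$. Then $f(X^*)\le P(\infty)+\Ls(X^*)$ and $\Ls(X^*)\le\frac12|Y-LY^\circ|^2\le\epsilon_0$. By Lemma~\ref{lem-rank}, it suffices to minimize over rank-one matrices $X$ with $f(X)\le f(X^*)$, and every minimizer is of this kind. Such a matrix has $\Ls(X)\le1$. For large $L$ it therefore equals $LX(\theta)$ with $|\theta-\theta^\circ|=O(1/L)$. In particular $\sigma_1(X)\ge|X_{ij}|\ge L/(2|s|^q)$. Strong convexity gives
\[
c_1L^2|\theta-\theta^*|^2\le\Ls(X)-\Ls(X^*)\le P(\infty)-P(\sigma_1(X))\le C_1L^{-2/q}|s|^2,
\]
where $c_1,C_1$ do not depend on $L$. For large $L$ we obtain $|\theta-\theta^*|\le|s|/(8\sqrt q)$. Together with~\eqref{event}, this forces $s\in[\epsilon/2,3\epsilon]^q$.

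The competitors thus lie in a compact set of rank-one matrices, on which $f$ is continuous. So a minimizer exists, and every minimizer has $|X_{ij}|\ge L(3\epsilon)^{-q}/2$. Take $\epsilon^q$ to be a small multiple of $1/t$.
\end{proof}

Lemma~\ref{lem-chain} now gives our first main result.

\begin{corollary}\label{cor-flat}
Let $P$ be the MC+, SCAD or rank penalty with any fixed finite tuning parameters, and let $\Omega$ be connected. Then~\eqref{tail} holds for every $(i,j)\notin\Omega$. Any estimator $\hat X$ that minimizes~\eqref{prob} whenever a minimizer exists has $\E|\hat X_{ij}-M_{ij}|=\infty$ at every missing entry.
\end{corollary}

\begin{remark}
The event~\eqref{event} can be chosen to serve finitely many flat-tailed penalties at once. Selecting one of them from the data, by any rule, does not affect the conclusion.
\end{remark}

\section{The \NSI\ Iterates}\label{sec3}

A local algorithm need not find a minimizer, so \NSI\ requires a separate argument. Let $P$ be the MC+ penalty, $P'(t)=(\lambda-t/\gamma)_+$, with $\lambda>0$ and $1<\gamma<\infty$. We consider the update without a proximal term, which is the one used in the experiments of \citet{MSW}:
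\begin{equation}\label{update}
X_{k+1}=S_{\lambda,\gamma}\big(X_k+\PO(Y-X_k)\big).
\end{equation}
Here $S_{\lambda,\gamma}(Z)$ minimizes $\frac12\|X-Z\|_F^2+\sum_iP(\sigma_i(X))$. It removes the singular values of $Z$ below $\lambda$ and leaves those above $\gamma\lambda$ unchanged. By Section~3.1 of \citet{MSW},
\begin{equation}\label{descent}
f(X_k)-f(X_{k+1})\ge\tfrac12(1-1/\gamma)\|X_{k+1}-X_k\|_F^2 .
\end{equation}
We say that $\Omega$ has \emph{pairwise overlap} if any two rows are observed in a common column, and any two columns are observed in a common row. A \emph{rectangle} is a product of a set of rows and a set of columns.

\begin{proposition}\label{prop-alg}
Suppose that $\Omega$ has pairwise overlap and at least one missing entry. Start~\eqref{update} at $X_0=0$, or at a solution of the nuclear norm problem with the same $\lambda$.
\begin{itemize}
\item[(a)] If the missing entries do not form a rectangle, there is a nonempty open set of data on which $\|X_k\|\to\infty$, although Problem~\eqref{prob} has a unique minimizer.
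\item[(b)] If they form a rectangle, then for every $\eta>0$ there is $c>0$ such that $\Prob(\liminf_k\|X_k\|>t)\ge c\,t^{-1-\eta}$ for all $t\ge1$.
\end{itemize}
In both cases $\E\|X_k-M\|_F^2\to\infty$ as $k\to\infty$.
\end{proposition}

If entries are observed independently at a fixed rate $p\in(0,1)$, and $m,n\to\infty$ with $m\asymp n$, then Part (a) applies with probability tending to one. Part (b) covers the block pattern in Example-C of \citet{MSW}.

\subsection{The Construction}

We choose data with one strong and one weak block. The algorithm starts next to a saddle point that fits only the strong block. On leaving the saddle it commits to a sign of the coordinate $s$ in~\eqref{chart}. In case (a) we arrange for the minimizer to have the opposite sign.

\begin{lemma}\label{lem-struct}
Under the assumptions of Proposition~\ref{prop-alg}, and after transposing if necessary, there is a chain $(A_0,A_1)=(A,A^c)$, $(B_0,B_1)=(T,B)$ in which $A\times T$ is fully observed and every row and column of $A^c\times T$ contains an observed entry. The missing entries form a rectangle if and only if the rows in $A^c$ are fully observed.
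\end{lemma}
\begin{proof}
Consider connected vertex sets $\mathcal C$ that contain an edge and for which some vertex is neither in $\mathcal C$ nor adjacent to it. The set $A_1\cup B_1$ of Lemma~\ref{lem-chain} is one. Take a maximal such $\mathcal C$. Let $T$ be its set of outside neighbors, and let $A$ be the set of remaining vertices. By maximality, each vertex of $T$ is adjacent to all of $A$. So we may assume that $A$ consists of rows and $T$ of columns, and then $\mathcal C=A^c\cup B$. Each column of $T$ has a neighbor in $A^c$ by definition. Each row of $A^c$ has a neighbor in $T$ by pairwise overlap. Finally, the rows in $A$ miss exactly $B$, and no other row misses all of $B$. This gives the last assertion.
\end{proof}

Take positive unit vectors $e\in\R^A$ and $g\in\R^T$, and positive vectors $x\in\R^{A^c}$ and $y\in\R^B$. Write $i\sim j$ for the observed entries of $A^c\times B$, and put
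\[
d_i=\sum_{j\in T:\,(i,j)\in\Omega}g_j^2\in(0,1],\qquad N_i=\sum_{j\sim i}y_j^2\sum_{i'\sim j}x_{i'}^2,\qquad i\in A^c .
\]
In case (a), we choose these vectors so that
\begin{equation}\label{nonprop}
(\tau+d_i)_{i\in A^c}\ \text{ is not proportional to }\ (N_i)_{i\in A^c}\ \text{ for any }\tau\in[0,1].
\end{equation}
If $A^c\times B$ has a missing entry, concentrate $y$ on its column until $\max N_i/\min N_i>2/\min d_i$. Otherwise $N_i$ is constant and $A^c\times T$ has a missing entry. Concentrating $g$ on its column then makes $d_i$ nonconstant.

Scale $x$ so that the $A^c\times B$ matrix $W=\PO(xy')$ has $\|W\|_F<\lambda/2$. For a large constant $L$, use the chart~\eqref{chart} with $u^\circ=(e,x)$ and $v^\circ=(Lg,y)$. Thus
\[
Y^\circ=\begin{bmatrix}Leg'&?\\0&W\end{bmatrix},\qquad\text{and we put}\qquad X^\circ=\begin{bmatrix}Leg'&0\\0&0\end{bmatrix},\qquad \kappa=\tfrac14\min_{i\sim j}W_{ij}^2 .
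\]
We consider data $Y=Y^\circ+w$ with $w\in\R^\Omega$ small, and write $h=w_{A^c\times T}\,g$. Every $h\in\R^{A^c}$ arises from some $w$. At $\theta^\circ$, the derivative $\partial_s\Psi=L\PO(xg')$ is orthogonal to the other partial derivatives of $\Psi$. Hence
\begin{equation}\label{sstar}
s^*(Y)=c\,x'h+O(|w|^2)\qquad\text{with }c>0 .
\end{equation}

Call $X$ \emph{admissible} if it has rank one and $\|\PO(Y-X)\|_F<\lambda$. For large $L$, both $X$ and $Z=X+\PO(Y-X)$ then have top singular value above $\gamma\lambda$, while $\sigma_2(Z)<\lambda$. The update~\eqref{update} is therefore the best rank-one approximation of $Z$. It is smooth and leaves the penalty unchanged. By~\eqref{descent}, $\Ls$ decreases, all later iterates are admissible, and
\begin{equation}\label{squares}
\sum_k\|X_{k+1}-X_k\|_F^2\le C\quad\text{along admissible iterates, with $C$ independent of $L$.}
\end{equation}

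\subsection{Divergence Analysis}

The next three lemmas describe the beginning, the middle and the end of a run. They hold for all sufficiently large $L$ and are proved in Section~\ref{app}. The \emph{flip} of a matrix negates the rows in $A^c$ and the columns in $B$. It fixes $Y^\circ$, and flipping both the data and the iterate commutes with~\eqref{update}.

\begin{lemma}\label{lem-lin}
The rank-one matrices near $X^\circ$ have smooth coordinates $(\xi,\omega)$, with $\xi$ scalar and origin $X^\circ$, such that:
\begin{itemize}
\item[(i)] $X^\circ$ is a fixed point for $w=0$, and the linearized update is $\xi^+=\mu\xi+r'h$, $\omega^+=J\omega+Hw$. Here $1<\mu\le2$, $\|J\|<\mu$, and $r\in\R^{A^c}$ is positive.
\item[(ii)] For either start, $X_1$ is a smooth function of $w$ that equals $X^\circ$ at $w=0$, and $\xi_1=c_0r'h+O(|w|^2)$ with $c_0\ge1$.
\item[(iii)] For some $\vartheta\in(0,\frac12)$, a matrix with $|\omega|\le2\vartheta|\xi|$ is positive if $\xi>0$, and has a positive flip if $\xi<0$.
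\item[(iv)] In case (a), $r$ is not proportional to $x$. In case (b), $\|J\|\le1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem-transit}
Let $Y=Y^\circ$. Starting from any positive rank-one matrix in a sufficiently small neighborhood of $X^\circ$, all iterates are positive, and eventually $\Ls(X_k)<\kappa$.
\end{lemma}

\begin{lemma}\label{lem-trap}
Let $w$ be small, and suppose that an admissible iterate has $\Ls(X_k)\le\kappa$. From then on the iterates have the form~\eqref{chart}, and their coordinate $s$ keeps its sign. They can have a limit point only if $s^*(Y)$ has that sign, and the limit point is then $X(\theta^*(Y))$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop-alg}]
Fix $L$, and choose $\max\{1,\|J\|\}<\nu<\bar\mu<\mu$. Given a small $\chi>0$, choose $\delta$ so that the derivative of the update is within $\chi$ of its value at the origin when $|\xi|,|\omega|,|w|\le\delta$. In this region the cone
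\begin{equation}\label{cone}
|\omega|\le\vartheta\xi,\qquad |w|\le\chi\xi
\end{equation}
is preserved, and $\bar\mu\xi\le\xi^+\le3\xi$ on it. Indeed, $|\xi^+-\mu\xi|\le C\chi\xi$ and $|\omega^+|\le(\nu\vartheta+C\chi)\xi$. By the mean value theorem, the same holds for the difference of two triples $(\xi,\omega,w)$ in the region.

Let $\mathcal K_\pm=\{\delta/4\le\pm\xi\le\delta,\ |\omega|\le2\vartheta|\xi|\}$. By Lemma~\ref{lem-lin}(iii), Lemma~\ref{lem-transit} and compactness, a fixed number of steps with $w=0$ takes every point of $\mathcal K_+$ to a positive matrix with $\Ls<\kappa$. By continuity this remains true for small $w$. So Lemma~\ref{lem-trap} applies, with $s>0$, to every run that visits $\mathcal K_+$. After a flip, it applies with $s<0$ to every run that visits $\mathcal K_-$.

Proof of Part (a):\\
By Lemma~\ref{lem-lin}(iv), there is a direction $w^\circ$ with $r'h>0>x'h$. Let $w$ be small and lie in a narrow open cone around $w^\circ$. In the linearized dynamics, $\xi_k\ge\mu^{k-1}r'h$ and $|\omega_k|\le C\nu^k|w|$. Hence the true run satisfies~\eqref{cone} at a fixed time $k_0$, once $w$ is small enough. It then visits $\mathcal K_+$. But $s^*(Y)<0$ by~\eqref{sstar}. By Lemma~\ref{lem-trap} the iterates have no limit point, that is, $\|X_k\|\to\infty$.

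For the same data, let $X$ have rank one and $f(X)\le f(X(\theta^*))$. Lemma~\ref{lem-rank} gives $\Ls(X)\le1$, so $\sigma_1(X)>\gamma\lambda$ and $\Ls(X)\le\Ls(X(\theta^*))\le\frac12|w|^2$. Lemma~\ref{lem-chart} then gives $X=X(\theta^*)$. By Lemma~\ref{lem-rank}, this is the unique minimizer.

Proof of Part (b):\\
Now $\nu$ may be taken arbitrarily close to one, so $N=\log\bar\mu/(2\log\nu)$ is as large as we wish. Let $|w|\le\epsilon$. For small $\chi$, each step in the region satisfies
\[
|\omega^+|-\vartheta|\xi^+|\le\nu\big(|\omega|-\vartheta|\xi|\big)+C\epsilon .
\]
Up to time $k_\epsilon=\lfloor\log(1/\epsilon)/(2\log\nu)\rfloor$, and while the run stays in the region, it follows that $|\omega_k|\le\vartheta|\xi_k|+C\sqrt\epsilon$. So for small $\epsilon$ the run visits $\mathcal K_+\cup\mathcal K_-$, unless $|\xi_k|<\delta/4$ for all $1\le k\le k_\epsilon$. In the latter case call $w$ \emph{slow}.

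Let $w^\circ$ be the indicator of an observed entry of $A^c\times T$. For this direction $r'h>0$ and $x'h>0$. Suppose that $w$ and $w+\tau w^\circ$ are both slow, with $\tau>0$. As in Part (a), the difference of the two runs satisfies~\eqref{cone} at a fixed time. It then grows by a factor of at least $\bar\mu$ per step until time $k_\epsilon$. Therefore $\tau\le C\bar\mu^{-k_\epsilon}\le C\epsilon^N$.

Consider the segments $\{w^\perp+\tau w^\circ:|\tau|\le\epsilon/2\}$, where $w^\perp\perp w^\circ$ and $|w^\perp|\le c\epsilon$. By~\eqref{sstar}, each contains an interval of length at least $c\epsilon^{N-1}$ on which $|s^*|\le\epsilon^{N-1}$. The slow points occupy length at most $C\epsilon^N$. At the other points of the interval, Lemma~\ref{lem-trap} and~\eqref{chart} give $\liminf_k\|X_k\|\ge c\epsilon^{1-N}$. By Fubini's theorem,
\[
\Prob\big(\liminf_k\|X_k\|\ge c\epsilon^{1-N}\big)\ge c\,\epsilon^{N-1}\epsilon^{|\Omega|-1}.
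\]
Taking $N-1\ge|\Omega|/\eta$ proves (b). The statement on the risk follows in both cases from Fatou's lemma.
\end{proof}

\begin{remark}
In Part (a) every $X_k$ with $k\ge1$ has rank one, and $X_{k+1}-X_k\to0$. A stable rank and vanishing steps therefore do not indicate that a stationary point is nearby.
\end{remark}

\section{Shrinkage Thresholds}\label{sec4}

We now show that the decay conditions behind Proposition~\ref{prop-tail} are the right ones.

\subsection{Arbitrary Patterns}

\begin{mydef}
A matrix $X$ is \emph{stationary} if there are orthogonal $U,V$ with $X=U\diag(\sigma)V'$ and $\PO(Y-X)=U\diag(z)V'$, where $\sigma,z\ge0$ and $z_i=P'(\sigma_i)$ whenever $\sigma_i>0$.
\end{mydef}

This includes all minimizers of~\eqref{prob}, and all fixed points of \NSI\ with any proximal parameter $\ell\ge0$. Indeed, such an $X$ minimizes $\frac{1+\ell}{2}\|\cdot-Z\|_F^2+\sum_iP(\sigma_i(\cdot))$ for $Z=X+\PO(Y-X)/(1+\ell)$. The equality case of von Neumann's trace inequality gives $X$ and $Z$ a common SVD, and the scalar optimality conditions give the rest.

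The next proof follows the familiar method of integrating along a semialgebraic curve, as in \citet{Kurdyka}. We use two standard facts \citep{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t$ is $C^1$ and monotone for large $t$, and is either eventually zero or asymptotic to a multiple of a power of $t$.

\begin{proposition}\label{prop-stat}
For every pattern there are $a,C>0$, depending only on the pattern, such that for every penalty, all data and every nonzero stationary point $X$,
\begin{equation}\label{universal}
\|X\|^{1+a}\,P'(\|X\|)\le C\,\|\PO(Y)\|_F^{2+a}.
\end{equation}
If $P'(t)\ge t^{-1-o(1)}$ as $t\to\infty$, then Problem~\eqref{prob} always has a minimizer, and all stationary points are bounded by a fixed polynomial in $\|\PO(Y)\|_F$.
\end{proposition}
\begin{proof}
Consider all tuples $(U,V,\sigma,z)$ with $U,V$ orthogonal and $\sigma,z\ge0$ for which $X=U\diag(\sigma)V'$ and $R=U\diag(z)V'$ satisfy
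\[
R=\PO(R),\qquad\|R\|_F\le1,\qquad\|\PO(X)\|_F\le1 .
\]
This set is semialgebraic and does not involve $P$. Let $F(t)$ be the supremum of $z_1\sigma_1$ over the tuples with $\sigma_1=t$, or zero if there are none. Since $\sum_iz_i\sigma_i=\langle R,\PO(X)\rangle$, we have $0\le F\le1$.

Suppose that $F$ has a positive limit at infinity. Then there is a semialgebraic curve of tuples with $\sigma_1(t)=t$ and $z_1(t)\ge c/t$ for large $t$. The matrices $U'\dot U$ and $V'\dot V$ are skew-symmetric, so
\[
\langle R,\PO(\dot X)\rangle=\langle R,\dot X\rangle=z_1+\sum_{i\ge2}z_i\dot\sigma_i .
\]
The left side is integrable at infinity, because the entries of $\PO(X)$ are bounded and eventually monotone. Each $z_i\dot\sigma_i$ is eventually nonnegative if $\sigma_i$ increases, and integrable if $\sigma_i$ decreases. This contradicts $z_1\ge c/t$. Hence $F(t)\to0$, and so $F(t)\le Ct^{-a}$ for some $a>0$ and all $t>0$.

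For a stationary point, $R=\PO(Y-X)$ satisfies $\langle R,\PO(X)\rangle\ge0$. So $\|R\|_F$ and $\|\PO(X)\|_F$ are at most $\|\PO(Y)\|_F$, and rescaling gives~\eqref{universal}. If $P'(t)\ge t^{-1-a/2}$ for large $t$, the polynomial bound follows. The same bound holds, uniformly in $\epsilon>0$, for the penalties $P(t)+\epsilon t$, which have minimizers by coercivity. Since $f$ is lower semicontinuous, a limit point of these minimizers as $\epsilon\to0$ minimizes $f$.
\end{proof}

\subsection{Staircase Patterns}

A \emph{staircase with $q$ steps} is a pattern with a chain of length $q$ in which every block $A_l\times B_{l'}$ with $l\ge l'$ is fully observed. These are the monotone missingness patterns, and $q=1$ gives a single missing block.

We need two tools. The first is the inequality of Rotfel'd \citep[see][]{Thompson}: for concave nondecreasing $P$ with $P(0)=0$, the function $X\mapsto\sum_iP(\sigma_i(X))$ is subadditive. The second is the following lemma, which randomizes the state-space representation of a block triangular matrix \citep{DV}.

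\begin{lemma}\label{lem-round}
Let $\Omega$ be a staircase with $q$ steps. Suppose that $X$ has rank at most $r$ and $\|\PO(X)\|_F\le\tau$, and let $0<\delta\le1$. There is a random matrix $\widetilde X$ of rank at most $r$ with
\[
\E\,\PO(\widetilde X)=\PO(X),\qquad\|\PO(\widetilde X-X)\|_F\le C\tau\delta,\qquad\|\widetilde X\|\le C\tau\delta^{-q},
\]
where $C$ depends only on the pattern.
\end{lemma}
\begin{proof}
Write the blocks of $X$ as $U_lV_{l'}$, with inner dimension $r$. Let $Q_l=(\sum_{j\le l}V_jV_j')^{1/2}$, let $Q_l^\dagger$ be its pseudoinverse, and put
\[
F_l=U_lQ_l,\qquad T_l=Q_l^\dagger Q_{l-1},\qquad G_l=Q_l^\dagger V_l .
\]
Then $T_l$ and $G_l$ are contractions, $Q_lT_l=Q_{l-1}$ and $Q_lG_l=V_l$. Also $\|F_l\|=\|U_l[V_0,\ldots,V_l]\|\le\tau$. The observed blocks of $X$ are thus $F_lT_l\cdots T_{l'+1}G_{l'}$, for $l\ge l'$.

In the SVD of each $T_l$, independently replace every singular value $t<\delta$ by a random number in $\{-\delta,\delta\}$ with mean $t$. The resulting contraction $\widetilde T_l$ has mean $T_l$, lies within $2\delta$ of $T_l$, and satisfies $\|\widetilde T_l^{-1}\|\le1/\delta$. Put $\Pi_0=I$ and $\Pi_l=\widetilde T_l\cdots\widetilde T_1$. Let $\widetilde X$ have blocks $(F_l\Pi_l)(\Pi_{l'}^{-1}G_{l'})$, so that its rank is at most $r$. Its observed blocks are $F_l\widetilde T_l\cdots\widetilde T_{l'+1}G_{l'}$, which gives the first two properties. Each missing block contains at most $q$ inverses, which gives the third.
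\end{proof}

\begin{proposition}\label{prop-stair}
Let $\Omega$ be a staircase with $q$ steps. Suppose that $P'(t)\ge ct^{-\rho}$ for large $t$, with $\rho<1+2/q$. Then Problem~\eqref{prob} always has a minimizer, and all minimizers are bounded by a fixed polynomial in $\|\PO(Y)\|_F$.
\end{proposition}
\begin{proof}
We may assume $\PO(Y)\ne0$. Let $X$ be a minimizer. From $f(X)\le f(0)$ we get $\|\PO(X)\|_F\le2\|\PO(Y)\|_F$. Let $X^{(r)}$ be its rank-$r$ truncation and let $\tau=\|\PO(Y)\|_F+\sigma_{r+1}$, where $\sigma_{r+1}=0$ if $r=\min\{m,n\}$. Then $\|\PO(X^{(r)})\|_F\le C\tau$.

Suppose that $\sigma_r>C_2\tau$ for a large constant $C_2$. Apply Lemma~\ref{lem-round} to $X^{(r)}$ with $\delta=(C_2\tau/\sigma_r)^{1/q}$, so that $\|\widetilde X\|\le\sigma_r/2$. Replace $X$ by $X-X^{(r)}+\widetilde X$. The observed change has mean zero, so $\Ls$ rises by at most $C\tau^2\delta^2$ on average. By subadditivity, the penalty falls by at least $P(\sigma_r)-P(\sigma_r/2)\ge\sigma_rP'(\sigma_r)/2$. Optimality of $X$ gives
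\[
\sigma_r^{1+2/q}P'(\sigma_r)\le C\tau^{2+2/q}.
\]
In either case $\sigma_r$ is bounded by a polynomial in $\tau$. Downward induction on $r$ bounds $\sigma_1$. Existence follows by considering $P(t)+\epsilon t$, as in Proposition~\ref{prop-stat}.
\end{proof}

We can now state the thresholds.

\begin{corollary}\label{cor-main}
Suppose that $P'(t)\asymp t^{-\rho}$ as $t\to\infty$.
\begin{itemize}
\item[(a)] If $\rho\le1$, then on every pattern every measurable choice of stationary point has finite moments of all orders.
\item[(b)] Let $\rho>1$. Observe entries independently at a fixed rate $p\in(0,1)$, and let $m,n\to\infty$ with $m\asymp n$. With probability tending to one, the pattern is such that~\eqref{tail} holds at some missing entry, for every $M$ and every noise level.
\item[(c)] On a staircase with $q$ steps, minimizers have finite moments of all orders if $\rho<1+2/q$. If $\rho\ge1+2/q$, then~\eqref{tail} holds and the risk is infinite.
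\end{itemize}
\end{corollary}
\begin{proof}
The finiteness claims follow from Propositions~\ref{prop-stat} and~\ref{prop-stair}. If $\rho\ge1+2/q$, then $P(\infty)-P(t)=O(t^{-2/q})$, so Proposition~\ref{prop-tail} completes (c).

For (b), it suffices to find a chain of a fixed length $q\ge2/(\rho-1)$. For $l<q$, let $A_l=\{l+1\}$, and let $B_l$ be the set of columns whose first observed entry lies in row $l+1$. Let $A_q,B_q$ be the remaining rows and columns. Condition (ii) holds by construction. With probability tending to one, each of the $2^q$ observation patterns on the first $q$ rows occurs in a positive fraction of the columns. The rows in $A_q$ are independent of the first $q$ rows. So, with probability tending to one, $A_q\cup B_q$ is connected and $A_q\times B_{q-1}$ meets $\Omega$. This gives (i) and (iii).
\end{proof}

For example, the $\ell_\gamma$ penalties with $0<\gamma<1$ and the log-penalty have finite risk on every pattern. The penalty $\lambda t/(t+\gamma)$ has $\rho=2$. Its minimizer has all moments on a staircase with one step, and no mean on a staircase with two.

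\section{Conclusions and Discussions}\label{sec5}

With a fully observed matrix, large singular values can be left unshrunk at no cost in moments. On a connected pattern, one missing entry changes this. Among power laws, the shrinkage can be lowered from a constant to order $1/\sigma$ while keeping the risk finite on all patterns, and no further. We close with the limits of these results.

\begin{itemize}
\item \emph{Size of the constants.} Our lower bounds concern fixed dimensions. Their constants contain a Gaussian density evaluated at data that may be far from $M$, and can be extremely small. The results are compatible with high-probability guarantees and with the simulations of \citet{MSW}. They show that, for flat-tailed penalties, a bound in expectation requires a change to the method, such as clipping the entries or stopping early.
\item \emph{Other patterns and updates.} We have found the critical exponent of an individual pattern only for staircases. We have not determined whether Proposition~\ref{prop-alg} extends to patterns without pairwise overlap, or to updates with a proximal term.
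\end{itemize}

\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem-lin}}
\begin{proof}
Use as coordinates the projection of $X-X^\circ$ onto the tangent space of the rank-one matrices at $X^\circ$. It consists of $\alpha=X_{A^c\times T}\,g$, $\beta=X_{A\times B}'\,e$, and a part $\zeta$ supported on $A\times T$. A rank-one matrix near $X^\circ$ is positive exactly when $z=(\alpha,\beta)$ is positive. The flip negates $z$.

At $X=X^\circ$ and $w=0$, the matrix being truncated is $Y^\circ$ with zeros in the missing entries. Its top singular triple is $(L,e,g)$, so $X^\circ$ is fixed. Differentiate the singular vector equations in a direction $\dot Z$. On the rows $A^c$ and the columns $B$ this gives
\[
\alpha^+=\dot Z_{A^c\times T}\,g+W\beta^+/L,\qquad\beta^+=\dot Z_{A\times B}'\,e+W'\alpha^+/L,
\]
while $\zeta^+$ depends only on $\dot Z_{A\times T}$. Here $\dot Z$ equals $w$ on $\Omega$, and equals the perturbation of $X$ elsewhere. Hence $\zeta^+$ depends only on $w$. With $D=\diag(d_i)$,
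\[
Kz^+=\Lambda z+\begin{bmatrix}h\\0\end{bmatrix},\qquad K=\begin{bmatrix}I&-W/L\\-W'/L&I\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I-D&0\\0&I\end{bmatrix}.
\]
The matrix $K^{-1}\Lambda$ is self-adjoint and positive semidefinite for the inner product defined by $K$. Since $A^c\cup B$ is connected, the Neumann series shows that $K^{-1}$ is positive. So each column of $K^{-1}\Lambda$ is positive or zero. Apply Perron's theorem to the principal submatrix indexed by the nonzero columns. It shows that the top eigenvalue $\mu$ is simple, with a positive eigenvector $z_*=(r,\bar r)$, which we normalize by $z_*'Kz_*=1$. We have $\mu\le(1-\|W\|/L)^{-1}\le2$. Also $\mu>1$, because the form
\begin{equation}\label{form}
z'(\Lambda-K)z=-\alpha'D\alpha+2\alpha'W\beta/L
\end{equation}
takes positive values. Let $\xi=z_*'Kz$. Let $\omega$ consist of $\zeta$ and of $K$-orthonormal coordinates of $z-\xi z_*$. This proves (i) and (iii).

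If $X_0=0$, then $X_1$ is the rank-one truncation of $\PO(Y)$, and (ii) holds with $c_0=1$. The nuclear norm solutions are the fixed points of \SI\ \citep{MHT}, which is~\eqref{update} with soft thresholding. At $w=0$, one of them is $(1-\lambda/L)X^\circ$. Near it, soft thresholding is the rank-one truncation multiplied by $1-\lambda/\sigma_1$. The derivative of the \SI\ map therefore has spectral radius $(1-\lambda/L)\mu$, which is below one because $\|W\|<\lambda$. The implicit function theorem gives an isolated fixed point that is smooth in $w$. It is the only solution, since the solution set is convex. To first order, its coordinate $\xi_0=z_*'Kz$ satisfies $\xi_0=(1-\lambda/L)(\mu\xi_0+r'h)$. So $\xi_0$ is a positive multiple of $r'h$, and (ii) follows.

In case (b), $W=xy'$ and the form~\eqref{form} is nonpositive on the hyperplane $y'\beta=0$. So only one eigenvalue exceeds one, and $\|J\|\le1$. In case (a), we use the eigenvalue equations
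\[
\big((\mu-1)I+D\big)r=\mu W\bar r/L,\qquad(\mu-1)\bar r=\mu W'r/L .
\]
If $r$ were proportional to $x$, then $(\mu-1+d_i)x_i$ would be proportional to $(WW'x)_i=x_iN_i$. This contradicts~\eqref{nonprop}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-transit}}
\begin{proof}
We show that for large $L$ the iterates follow a gradient flow along which the loss tends to zero. Constants in this proof do not depend on $L$.

\emph{Step 1: the flow.} For $b\in\R^B$ let
\[
G(b)=\min_a\Big\{\tfrac12\sum_id_ia_i^2+\tfrac12\sum_{i\sim j}(W_{ij}-a_ib_j)^2\Big\},\quad\text{attained at}\quad a_i(b)=\frac{(Wb)_i}{d_i+\sum_{j\sim i}b_j^2}.
\]
Both are smooth, since $d_i>0$. The flow $\dot b=-\nabla G(b)$ reads $\dot b_j=\sum_{i\sim j}a_i(W_{ij}-a_ib_j)$. We claim that $G(b(t))\to0$ from every nonzero $b(0)\ge0$.

By connectivity, $b(t)$ is positive for $t>0$. Put $\phi_i=a_i/x_i$, $\psi_j=b_j/y_j$, $\psi=\min_j\psi_j$ and $\bar\psi=\max_j\psi_j$. Then
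\begin{equation}\label{maxp}
\dot\psi_j=\sum_{i\sim j}x_i^2\phi_i(1-\phi_i\psi_j),\qquad
\frac1{\phi_i}-\psi=\frac{d_i+\sum_{j\sim i}y_j^2\psi_j(\psi_j-\psi)}{\sum_{j\sim i}y_j^2\psi_j}>0 .
\end{equation}
So $\psi$ is nondecreasing, and $c/\bar\psi\le\phi_i\le1/\psi$ for $t\ge1$. Next, $\frac{d}{dt}|b|^2=2\sum_id_ia_i^2\le4G$, so $|b|^2=O(t)$. Since $\int|\dot b|^2dt<\infty$, there is a sequence of times tending to infinity along which $|b||\dot b|\to0$. We work along a subsequence on which one fixed column attains the minimum $\psi$.

Call column $j$ \emph{good} if $\psi_j-\psi=o(\psi^2/\bar\psi)$. The minimizing column is good. If $j$ is good, then
\[
\sum_{i\sim j}x_i^2\phi_i(1-\phi_i\psi)=\dot\psi_j+(\psi_j-\psi)\sum_{i\sim j}x_i^2\phi_i^2=o(1/\bar\psi),
\]
and the terms on the left are nonnegative. For each $i\sim j$, this gives first $\phi_i\psi\to1$ and then $1/\phi_i-\psi=o(\psi^2/\bar\psi)$. By~\eqref{maxp}, $1/\phi_i-\psi\ge c\max_{j'\sim i}(\psi_{j'}-\psi)$. So all neighbors of $i$ are good. By connectivity all columns are good, and $\phi_i\psi_j\to1$ whenever $i\sim j$. The term $d_i$ in~\eqref{maxp} now gives $1/\psi=o(\psi)$, so $a\to0$. Thus $G\to0$ along the sequence, and the claim follows because $G$ decreases along the flow.

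By Dini's theorem, there is $t_0\ge1$ such that $G(b(t))\le\kappa/2$ for all $t\ge t_0$ and all $b(0)\ge0$ with $1\le|b(0)|\le2$.

\emph{Step 2: the recursion.} Let $X$ be positive and admissible, and put $R=\PO(Y^\circ-X)$. Then $X+R$ is nonnegative, and its support is connected because it contains the inner entries and $A\times B$. By the Perron--Frobenius theorem, the next iterate $X^+$ is positive.

Write $X=uv'$ with $u,v$ positive and $|u|=1$. Put $a=Lu_{A^c}$ and $b=v_B/L$. Admissibility on $A\times T$ shows that the directions of $u_A$ and $v_T$ are within $O(1/L)$ of $e$ and $g$, and that $|v_T|\ge L-\lambda$. Admissibility on $A^c\times T$ then gives $|a|\le C$, and hence $v_T/L=g+O(1/L)$. The singular vector equations are
\[
v^+=\langle u,u^+\rangle v+R'u^+,\qquad |v^+|^2u^+=\langle v,v^+\rangle u+Rv^+ .
\]
Moreover, $0\le1-\langle u,u^+\rangle\le\|X^+-X\|_F^2/|v|^2\le C\|X^+-X\|_F^2/L^2$. It follows that
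\begin{align}
b^+&=\langle u,u^+\rangle\,b+L^{-2}\big(W-\PO(ab')\big)'a^+,\label{slow}\\
a_i^+&=a_i-\frac{d_i+\sum_{j\sim i}b_j^2}{1+|b|^2}\big(a_i-a_i(b)\big)+O(1/L),\label{fast}
\end{align}
where the error is uniform for $b$ in a bounded set. Write $a^{(k)},b^{(k)}$ for the values at $X_k$. We start close enough to $X^\circ$ that the initial matrix is admissible and $|b|<1$.

\emph{Step 3: $|b^{(k)}|$ reaches one.} Otherwise the iterates are bounded. By~\eqref{squares}, every limit point is a nonnegative fixed point, so it satisfies $Rv=0$ and $R'u=0$. Then
\[
0=\sum_{j\in B}v_j(R'u)_j-\sum_{i\in A^c}u_i(Rv)_i=\sum_{(i,j)\in\Omega\cap(A^c\times T)}X_{ij}^2 .
\]
Hence $a=0$. Now $Rv=0$ gives $Wb=0$, and so $b=0$. Thus $a^{(k)},b^{(k)}\to0$, and the last term of~\eqref{slow} is eventually nonnegative. The product of the factors $\langle u,u^+\rangle$ is positive by~\eqref{squares}. So the positive vectors $b^{(k)}$ cannot tend to zero, a contradiction.

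\emph{Step 4: tracking the flow.} Reset $k=0$ at the first time that $|b^{(k)}|\ge1$. For large $L$ we then have $|b^{(0)}|\le2$. While $b$ stays bounded, it moves by $O(L^{-2})$ per step, and~\eqref{fast} gives
\[
|a^{(k)}-a(b^{(k)})|\le C\big((1-c)^k+1/L\big).
\]
By this bound and~\eqref{squares}, the recursion~\eqref{slow} is the Euler scheme for the flow with step $L^{-2}$, up to errors whose sum over $k\le(t_0+2)L^2$ is $O(1/L)$. Gronwall's inequality gives $b^{(k)}=b(k/L^2)+O(1/L)$ in this range, which also keeps $b^{(k)}$ bounded. So for $t_0L^2\le k\le(t_0+2)L^2$, the rows $A^c$ contribute at most $\kappa/2+O(1/L)$ to $\Ls(X_k)$.

By~\eqref{squares}, some $k$ in this range has $\|X_k-X_{k-1}\|_F=O(1/L)$. Its residual $R$ is within $O(1/L)$ of the part discarded in the truncation that produced $X_k$. Hence $Rv/|v|$ and $R'u$ are $O(1/L)$. As $u_{A^c}=O(1/L)$, both $R_{A\times T}\,v_T/|v_T|$ and $R_{A\times T}'\,u_A$ are $O(1/L)$. The part of $R_{A\times T}$ orthogonal to both $u_A$ and $v_T$ equals the corresponding part of $Leg'$, which is $L\cdot O(L^{-2})$. So $R_{A\times T}=O(1/L)$, and $\Ls(X_k)<\kappa$ for large $L$.
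\end{proof}

\subsection{Proof of Lemma~\ref{lem-trap}}
\begin{proof}
All later iterates have $\Ls\le\kappa$. For large $L$ and small $w$, their inner entries are therefore bounded below by a positive constant. By Lemma~\ref{lem-chart}(a), they equal $X(\theta)$ with $\theta$ in a compact set $\mathcal K$ that does not depend on $w$.

For $(i,j)\in A\times B$, choose $i'\sim j$ and $j'\in T$ with $(i',j')\in\Omega$. Then $|X_{ij}|=|X_{ij'}X_{i'j}/X_{i'j'}|\ge cL$, with $c$ independent of $L$. By~\eqref{squares}, this entry cannot change sign in one step when $L$ is large. Its sign is that of $s$.

A limit point of the iterates is a fixed point $uv'$, so its residual satisfies $Rv=0$ and $R'u=0$. It is therefore $X(\theta)$ for a critical point $\theta\in\mathcal K$ of $|\Psi(\theta)-Y|^2$, with $s$ of the same sign. It remains to show that $\theta^*(Y)$ is the only critical point in $\mathcal K$.

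First let $Y=Y^\circ$. The equation for $s$ gives $s=0$. Attach the number $u_i/u_i^\circ$ to row $i$ and the number $v_j^\circ/v_j$ to column $j$. The remaining equations say that each of these numbers, except possibly at the roots, is an average with positive weights of the numbers at its neighbors along inner entries. By the maximum principle they all equal the value at the roots, which is one. So $\theta=\theta^\circ$. By compactness, for small $w$ all critical points in $\mathcal K$ lie in the ball $\mathcal N$. There $\theta^*(Y)$ is the only one, by Lemma~\ref{lem-chart}(b).
\end{proof}

\end{document}
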